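# SAME FLOW MAP, INFINITE ORDER: GAUGE CONTROL FOR EULER SAMPLING ON TORI OF DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On rotationally symmetric paths, a marginal-preserving change of velocity field, or gauge, can give a solver one or two extra orders of convergence in distribution, while individual samples converge no faster. We ask how much of Euler's endpoint error expansion is determined once both the marginals and the exact noise-to-sample map are fixed. For smooth positive probability paths on tori of dimension at least three, none of it is. Every formal power series in the step size, with smooth coefficients and no constant term, is the error expansion of some smooth gauge. In particular, a single gauge, independent of the step size, makes Euler on uniform grids converge at the endpoint faster than every power of the step size. The convergence holds sample by sample, and the limit is the original sample. In Euclidean space of dimension at least three, the same holds on any prescribed compact set of initial points. These are existence results, and we claim no gain at small step counts.

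## 1 INTRODUCTION

A probability-flow sampler integrates a velocity field $v_t$ that carries a density $p_t$ (Song et al., 2021):

$$\partial_tp_t+\nabla\cdot(p_tv_t)=0. \tag{1}$$

Adding a field $u_t$ with $\nabla\cdot(p_tu_t)=0$ leaves the marginals unchanged but alters the discretization error. *Same Marginals, Different Errors* (Anonymous, 2027) uses rotations to turn the leading error into a symmetry of the law. Euler then has order two in distribution and order one along trajectories.

That mechanism hides an error rather than removing it. It also needs a symmetry, and it changes which sample a given noise vector produces. This suggests a question: if the gauge must also preserve the noise-to-sample map, which terms of the trajectory error can it remove?

The hard case is to remove all of them with one field. The error coefficients of a smooth field can grow arbitrarily fast, while the corrections must sum to a smooth function. A large error of high order must therefore be cancelled by a very small correction.

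A model calculation suggests why this is possible. Consider

$$\dot x=\gamma\big(\cos(\omega t)\,U(x)+\sin(\omega t)\,U'(x)\big),\qquad [U,U']=(\nabla U')U-(\nabla U)U'.$$

To second order in $\gamma$, the exact flow drifts along $[U,U']$ at rate $\gamma^2/(2\omega)$. For Euler with step $h$, the corresponding rate is

$$\frac{\gamma^2h}{4}\cot\frac{\omega h}{2}=\frac{\gamma^2}{2}\Big(\frac1\omega-\frac{\omega h^2}{12}-\frac{\omega^3h^4}{720}-\cdots\Big).$$

The coefficient of $h^{2l}$ has size $\gamma^2\omega^{2l-1}$, whereas the field has $C^m$ norm of order $\gamma\omega^m$. Keeping the former fixed as $\omega\to\infty$ sends the latter to zero for every $m<l$.

This calculation reaches only even powers of $h$ and divergence-free errors, and only approximately. We remove all three restrictions, with the following results.

- For every smooth positive path on a torus of dimension $d\ge3$, one smooth gauge gives Euler infinite endpoint order in every $C^m$ norm and preserves the exact endpoint map.
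- In the same setting, the whole endpoint error expansion can be prescribed, in the way that Borel's lemma prescribes a Taylor series.
- For smooth positive paths on $\mathbb R^d$, $d\ge3$, with a global flow, a compactly supported gauge gives infinite endpoint order on any prescribed compact set of initial points.

## 2 FORMULATION AND BACKGROUND

This section describes the gauges we use, defines their error series, and reviews the closest work.

### 2.1 GAUGES THAT PRESERVE THE ENDPOINT MAP

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and identify maps of the torus with their lifts. Let $p_t>0$ and $v_t$ be smooth on $[0,T]\times\mathbb T^d$ and satisfy (1). Write $\Phi_t$ for the flow of $v$.

By Moser (1965), some diffeomorphism $Y_0$ isotopic to the identity sends normalized Lebesgue measure to $p_0$. Then $Y_t=\Phi_t\circ Y_0$ sends it to $p_t$. For vector fields we write $Y^*U=(\nabla Y)^{-1}U\circ Y$, and $Y_*$ for the inverse operation. Thus $\nabla\cdot(p_tU)=0$ exactly when $Y_t^*U$ is divergence-free.

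A *loop* in an open interval $I\subset(0,T)$ is a smooth family $\varphi_t$ of volume-preserving diffeomorphisms such that $\varphi_t-\mathrm{id}$ is periodic and vanishes for $t$ outside a compact subset of $I$. The motion $Y_t\circ\varphi_t$ has velocity

$$w=v+u,\qquad u_t=Y_{t*}(\dot\varphi_t\circ\varphi_t^{-1}). \tag{2}$$

This field has the same marginals and the same endpoint map as $v$. We write $\|\varphi-\mathrm{id}\|_{C^m}$ for the norm in space and time, and $\|\cdot\|_n$ for the $C^n$ norm in space.

### 2.2 THE ERROR SERIES

Let $\widehat X_N^w$ be the map given by $N$ Euler steps for $w$, with $h=T/N$. There is a unique formal series $F^w_t=\sum_{i\ge0}h^iF^w_{t,i}$ satisfying

$$F^w_{t+h}=F^w_t+h\,w_t\circ F^w_t,\qquad F^w_0=Y_0, \tag{3}$$

where both sides are expanded in $h$. Indeed, each coefficient with $i\geq1$ solves a linear ODE forced by the earlier ones.

The series $F^w_T$ is the asymptotic expansion of $\widehat X^w_N\circ Y_0$ in every $C^m$ norm (Gragg, 1965). To see this, note that its truncation after $h^k$ satisfies (3) up to $O(h^{k+2})$, and apply the discrete Grönwall inequality to the recursion and its spatial derivatives.

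We call the coefficient of $h^i$ *level $i$*. The series $\mathrm{id}+\sum_{i\ge1}h^iZ_i$ with smooth periodic $Z_i$ form a group $\mathcal G$ under composition. Let $\mathcal G_k$ be this group modulo $h^{k+1}$, with the $C^\infty$ topology. The *error of a loop* is

$$Z(\varphi)=(F^v_T)^{-1}\circ F^w_T\in\mathcal G.$$

Each level depends continuously on $\varphi$ in the $C^\infty$ topology.

Put $F=F^v$. Then $z_t=F_t^{-1}\circ F^w_t$ solves

$$z_{t+h}=F_{t+h}^{-1}\big(F_{t+h}(z_t)+h\,u_t(F_t(z_t))\big). \tag{4}$$

Solutions are constant while $u=0$, and right composition with a fixed series preserves solutions. Hence

$$Z(\varphi\text{ followed by }\psi)=Z(\psi)\circ Z(\varphi). \tag{5}$$

### 2.3 RELATED WORK

Gauge freedom in diffusion models is studied by Horvat & Pfister (2024). Anonymous (2027) raises the distributional order of an order-$r$ Runge–Kutta method to $r+1$, or $r+2$ for symmetric methods, on rotationally symmetric scaling paths. Hines (2026) obtains one extra order for a planar Gaussian.

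Obzherin & Khrulkov (2026a;b) optimize the density-level error over gauges. Their second paper gives sufficient conditions for higher distributional order on tori, without a general existence theorem. It also proves a local order barrier for an expanding Gaussian and notes that further cancellation at the endpoint is not excluded. The exact finite-step gauges in that paper and in Hines (2026) depend on the step size and match laws rather than samples.

Other approaches change a different object. Modifying integrators use a field that depends on $h$ (Chartier et al., 2007), and complex time grids change the steps (Orendt et al., 2009). Straight flows make Euler exact but restrict the path (Tsimpos et al., 2026).

Our proof borrows several ideas. Oscillatory controls generate Lie brackets (Kurzweil & Jarník, 1987) and prescribed stresses (De Lellis & Székelyhidi, 2013). Concatenated pulses cancel quantum control errors to any finite order (Brown et al., 2004; Khodjasteh et al., 2010). From Nash (1956) we use both the embedding theorem and the idea of iteration with smoothing.

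## 3 INFINITE ORDER FROM A SINGLE GAUGE

Our main result needs no symmetry of the path.

**Theorem 1.** *Let $d\ge3$, and let $p_t>0$ and $v_t$ be smooth on $[0,T]\times\mathbb T^d$ and satisfy (1). Fix an open interval $I\subset(0,T)$, a number $\delta>0$, and any smooth maps $E_1,E_2,\ldots:\mathbb T^d\to\mathbb R^d$. There is a smooth field $w$, with flow $X_t$, such that:*

1. *$\nabla\cdot(p_t(w_t-v_t))=0$ for all $t$, and $w_t=v_t$ for $t\notin I$;*
2. *$X_T=\Phi_T$, and $|X_t-\Phi_t|<\delta$ everywhere;*
3. *for all $k$ and $m$, as $h=T/N\to0$,*
$$\Big\|\widehat X^w_N-\Phi_T-\sum_{j=1}^{k-1}h^jE_j\Big\|_m=O(h^k).$$

Taking every $E_j=0$ gives infinite order. The numerical map is then a diffeomorphism for large $N$, and its output density converges to $p_T$ in every $C^m$ norm faster than every power of $h$. The Wasserstein and total variation errors decay equally fast.

Because trajectories move by less than $\delta$, the construction can be localized. This covers Gaussian paths and Gaussian mixtures on sets of probability arbitrarily close to one.

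**Corollary 2.** *Let $d\ge3$. Let $p_t>0$ and $v_t$ be smooth on $[0,T]\times\mathbb R^d$ and satisfy (1), and suppose that $v$ has a global flow. For every compact $K_0\subset\mathbb R^d$, there is a smooth compactly supported gauge $w-v$ such that, on $K_0$, we have $X_T=\Phi_T$ and $\widehat X^w_N-\Phi_T=O(h^k)$ uniformly, for every $k$.*

The proof of Corollary 2 is in Appendix F.

## 4 CONTROLLING ONE COEFFICIENT AT A TIME

We reduce Theorem 1 to an approximate statement for large errors and an exact statement for small ones.

### 4.1 NONDEGENERATE VELOCITY FIELDS

A pulse added to $v$ enters the Euler error through the matrix

$$K=(\mathrm{Id}+hA)^{-1}=\mathrm{Id}-hA+h^2A^2-\cdots,\qquad A=\nabla v_t.$$

The terms $A$ and $A^2$ let a bracket at level $2l$ produce an arbitrary field at level $2l+1$ or $2l+2$, provided they are independent. Call $v$ *nondegenerate* on a compact interval $J$ if, for all $t\in J$:

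- **(N1)** $\mathrm{Id},A,A^2$ are linearly independent at every point;
- **(N2)** $c\cdot v_t$ is nonconstant for every $c\in\mathbb R^d\setminus\{0\}$.

**Lemma 3.** *If $d\geq 3$, there is a loop in $I$, arbitrarily close to the identity in $C^0$, whose field (2) is nondegenerate on some interval $J\subset I$.*

The loop is constructed explicitly in Appendix A.

### 4.2 APPROXIMATE AND EXACT CONTROL

In both propositions, $d\ge3$, the field $v$ is nondegenerate on $J$, and $I'\subset J$ is any open interval. Set

$$\alpha_1=\alpha_2=\tfrac78,\qquad \alpha_{2l+1}=\alpha_{2l+2}=2l\quad(l\ge1).$$

**Proposition 4.** *For every $j\geq1$ and every smooth field $E$, there is a sequence of loops in $I'$ whose errors converge to $\mathrm{id}+h^jE$ in $\mathcal G_j$. These loops converge to the identity in $C^m$ for every $m<\alpha_j/2$.*

**Proposition 5.** *For every $k,m$ and $\delta'>0$, there is a neighborhood $\mathcal U$ of the identity in $\mathcal G_k$ such that each element of $\mathcal U$ is the error of a smooth loop in $I'$ with $\|\varphi-\mathrm{id}\|_{C^m}<\delta'$.*

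Proofs are given in Appendices B–E. The essential fact is that $\alpha_j\to\infty$, so higher levels can be corrected by loops that are small in stronger norms.

### 4.3 PROOF OF THEOREM 1

By Lemma 3, we may assume that $v$ is nondegenerate on $J\subset I$, at the cost of moving trajectories by less than $\delta/2$. We need a loop with error

$$Z_*=(F^v_T)^{-1}\circ\Big(\Phi_T+\sum_{j\ge1}h^jE_j\Big)\circ Y_0.$$

Choose disjoint open intervals $I_1<I_1'<I_2<I_2'<\cdots$ in $J$. Let $m_k$ be the largest integer strictly below $\alpha_k/2$, and fix a small $\delta'>0$.

Suppose a loop $\varphi^{k-1}$, supported before $I_k$, has error $Z_*$ modulo $h^k$. For $k=1$ we take the constant loop. In $\mathcal G_k$ we then have

$$G:=Z_*\circ Z(\varphi^{k-1})^{-1}=\mathrm{id}+h^kE$$

for some $E$. Let $\mathcal U$ be given by Proposition 5 for $I_k'$, $m_k$ and tolerance $2^{-k}\delta'$. Proposition 4 gives a loop $\psi$ in $I_k$ with

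$$\|\psi-\mathrm{id}\|_{C^{m_k}}<2^{-k}\delta',\qquad G\circ Z(\psi)^{-1}\in\mathcal U.$$

Choose $\psi'$ in $I'_k$, within the same tolerance, with error $G\circ Z(\psi)^{-1}$. Let $\varphi^k$ be $\varphi^{k-1}$ followed by $\psi$ and $\psi'$. By (5), its error is $Z_*$ modulo $h^{k+1}$.

Since $m_k\to\infty$, the loops $\varphi^k$ converge in $C^\infty$ to a loop $\varphi$. Continuity of each level gives $Z(\varphi)=Z_*$. For small $\delta'$, trajectories move by less than a further $\delta/2$. □

## 5 CONCLUSION AND LIMITATIONS

For smooth positive paths on tori of dimension at least three, the marginals and the exact endpoint map impose no constraint on Euler's endpoint error expansion. One smooth gauge removes all of it.

The restriction to the endpoint is necessary. At time $t$, the first error coefficient is $-\frac12\nabla X_t\int_0^t(\nabla X_s)^{-1}\ddot X_s\,ds$. It vanishes for all $t$ only if every trajectory is a straight line.

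The construction uses the exact density and gives no useful constants. We do not treat dimension two, other solvers, or initial points outside a compact subset of $\mathbb R^d$.

## REFERENCES

Anonymous. Same marginals, different errors: Gauge control for probability-flow ODEs. Submission to ICLR, 2027.

K. Brown, A. Harrow, and I. Chuang. Arbitrarily accurate composite pulses. arXiv:quant-ph/0407022, 2004.

P. Chartier, E. Hairer, and G. Vilmart. Numerical integrators based on modified differential equations. *Math. Comp.*, 76, 2007.

C. De Lellis and L. Székelyhidi Jr. Dissipative continuous Euler flows. *Invent. Math.*, 193, 2013.

W. B. Gragg. On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.*, 2, 1965.

C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.

C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. In *ICLR*, 2024.

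K. Khodjasteh, D. A. Lidar, and L. Viola. Arbitrarily accurate dynamical control in open quantum systems. *Phys. Rev. Lett.*, 104, 2010.

J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.*, 38, 1987.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63, 1956.

E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.

T. Orendt, J. Richter-Gebert, and M. Schmid. Geometry of numerical complex time integration. arXiv:0903.1585, 2009.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

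P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439, 2026.

## A NONDEGENERATE FIELDS

*Proof of Lemma 3.* Consider the divergence-free field

$$U=\big(12\cos x_3-\sin2x_2,\ \ 12\sin x_3+\sin2x_1,\ \ \cos x_1+\cos x_2,\ \ \cos4x_1,\ \ldots,\ \cos dx_1\big),$$

where only the first three entries are present if $d=3$. Its components are linearly independent modulo constants. Its Jacobian is block triangular, with leading $3\times3$ block

$$M=\begin{pmatrix}B&12e\\ g^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}0&-2\cos2x_2\\2\cos2x_1&0\end{pmatrix},$$

where $|e|=1$ and $g=-(\sin x_1,\sin x_2)$.

If $\mathrm{Id},M,M^2$ were dependent, then $M-c\,\mathrm{Id}$ would have rank at most one for some real $c$. Its last column is nonzero, so $B-c\,\mathrm{Id}=12\,en^\top$ and $g=-cn$ for some $n\in\mathbb R^2$. Hence $c$ is an eigenvalue of $B$, which gives $|c|\le2$, $|n|\le1/3$ and $|g|\le2/3$. The last bound forces $\cos2x_1>0$ and $\cos2x_2>0$. Then $B$ has no real eigenvalue, a contradiction. Thus $U$ satisfies (N1) and (N2).

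For $\mu\in\mathbb N$, the field $u_t=\kappa\mu^{-1}p_t^{-1}U(\mu x)$ is a gauge, and

$$\kappa^{-1}p_t\nabla(v_t+u_t)=(\nabla U)(\mu x)+O(\kappa^{-1}+\mu^{-1}).$$

By compactness, $v+u$ is nondegenerate when $\kappa$ and $\mu$ are large.

Multiply $u$ by a time cutoff supported in the first half of $I$ and equal to one on $J$. Let $\varphi_t$ be the flow of $Y_t^*u_t$, and retrace this isotopy back to the identity in the second half of $I$. The displacement is $O(\kappa/\mu)$, which is as small as we wish. □

From now on, $v$ is nondegenerate on $J$.

## B THE ERROR OF A SHORT PULSE

### B.1 CONVENTIONS

Fix $k$ and work modulo $h^{k+1}$. For $\lambda\ge1$, set

$$|f|_n=\max_{i\le n}\lambda^{-i}\|\nabla^if\|_0.$$

In Appendices B–E, $f=O(x)$ for a positive number $x$ means $|f|_n\le C_nx$ for every $n$. For a series, the bound applies to each level under discussion. The constants may depend on $v,p,k$ and the constants in the hypotheses. They do not depend on $t\in J$ or on the parameters $\lambda,\tau,\varepsilon,\eta$. The letter $c$ denotes an exponent that may increase from line to line but **does not depend on $n$**. The notation $O(h^i)$ keeps its formal meaning.

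We also use a consequence of Taylor's formula. A composition of series $\mathrm{id}+r_\nu$ equals $\mathrm{id}+\sum_\nu r_\nu$ plus *product terms*. Each product term contains coefficients of at least two of the $r_\nu$, has at most $k$ derivatives, and has level equal to the sum of the levels of its factors.

### B.2 PULSES

Fix a real Schwartz function $b\ne0$ whose Fourier transform vanishes near zero, so that all its moments vanish. Fix $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and put $b_\tau(s)=b(s)\chi(\tau^{1/4}s)$. Then $b_\tau\to b$ in Schwartz space faster than every power of $\tau$. For small $\tau$, the numbers

$$q_l=(-1)^l\int\big(b_\tau^{(l+1)}\big)^2\,ds,\qquad 0\le l\le k,$$

are bounded and bounded away from zero.

Given divergence-free fields $V,V'$, the *pulse* centered at $t_1$ is the loop

$$\varphi_t=\exp\big(\varepsilon b_\tau(s)V+\varepsilon b_\tau'(s)V'\big),\qquad s=(t-t_1)/\tau,$$

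where $\exp$ denotes the time-one flow. It is supported in $|t-t_1|<\tau^{3/4}$.

Define

$$\widetilde V_t=F_t^*(K_tY_{t*}V)=V+O(h),\qquad D(U,U')=K(\nabla U')KU.$$

Let $\beta_l$ be the coefficients in $x/(e^x-1)=1-x/2+\sum_{l\ge1}\beta_lx^{2l}$. They are nonzero, since the even Bernoulli numbers are nonzero.

**Lemma 6.** *Suppose $V,V'=O(\lambda^{c_1})$ for a fixed $c_1$. There are an exponent $c$ and a positive nondecreasing function $\rho(\tau)$, decaying faster than every power of $\tau$, such that the following holds when $|\varepsilon|\lambda^c\le1$. Write the Taylor expansion*

$$Z(\varphi)=\mathrm{id}+\varepsilon Z^{(1)}+\varepsilon^2Z^{(2)}+\varepsilon^3Z^{(3)}+\text{remainder}.$$

*(a) At level $i$, each $Z^{(q)}$ and its $t_1$-derivative are $O(\lambda^c\tau^{-i})$. The remainder is $O(\lambda^c\varepsilon^4\tau^{-i})$.*

*(b) $Z^{(1)}=O(\lambda^c\rho(\tau))$.*

*(c) $Z^{(2)}=O(\lambda^c)+P_0+\sum_{l\ge1}P_l$, where $P_0=O(\lambda^c\tau^{-1})$ and*

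$$P_l=-\beta_lq_l\tau^{-2l}h^{2l}\Big([\widetilde V_{t_1},\widetilde V'_{t_1}]+h\,O(\lambda^c\tau)\Big). \tag{6}$$

*If $V'=0$, then, with $U=Y_{t_1*}V$,*

$$P_0=-\frac{q_0h}{2\tau}\Big(F_{t_1}^*D(U,U)+O(\lambda^c\tau)\Big). \tag{7}$$

*Proof.* (a) Write (4) in the time variable $s$ and the step $h/\tau$. The velocity becomes $\tau u=Y_{t*}(\partial_s\varphi\circ\varphi^{-1})$, which decays rapidly in $s$, uniformly in $\tau$. The coefficients of $F$ become $\tau^iF_{t_1+\tau s,i}$, whose derivatives in $s$, $t_1$ and space are uniformly bounded.

Level zero of the solution is $\varphi$. Each later level solves a linear ODE with the integrable coefficient $\nabla(\partial_s\varphi\circ\varphi^{-1})\circ\varphi$. Every forcing term contains either a factor from $\tau u$ or an $s$-derivative of an earlier level. By induction, each level is bounded and its $s$-derivatives decay rapidly, uniformly in $\tau$. The same holds after differentiating in $\varepsilon$ and $t_1$.

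In the norms $|\cdot|_n$, a spatial derivative costs a factor $\lambda$, and products are bounded by products. Composition with $\varphi^{\pm1}$ is bounded because $|\varepsilon|\lambda^c\le1$. The number of these operations does not depend on $n$, so neither does the power of $\lambda$. Returning from $h/\tau$ to $h$ gives the factor $\tau^{-i}$.

(b) Write $u=\varepsilon u^{(1)}+\varepsilon^2u^{(2)}+\cdots$ and $\tilde u^{(q)}=F_t^*(K_tu_t^{(q)})$. Abbreviate

$$\tilde u=\tilde u^{(1)}=\tau^{-1}\big(b_\tau'(s)\widetilde V_t+b_\tau''(s)\widetilde V'_t\big).$$

Differentiating (3) gives $\nabla F_{t+h}=\big((\mathrm{Id}+hA)\circ F_t\big)\nabla F_t$. Hence

$$(\nabla F_{t+h})\,\tilde u=u^{(1)}\circ F_t. \tag{8}$$

The linear part of (4) is therefore $z^{(1)}_{t+h}-z^{(1)}_t=h\tilde u$. Its solution is

$$z_t^{(1)}=\int_0^t\tilde u-\frac h2\tilde u+\sum_{l\ge1}\beta_lh^{2l}\partial_t^{2l-1}\tilde u, \tag{9}$$

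so $Z^{(1)}=\int\tilde u\,dt$.

The map $V\mapsto\widetilde V_t$ is a differential operator whose coefficients are fixed smooth functions of time and space. Expand them in time about $t_1$ and use the vanishing moments of $b$. For each $n$, the $C^n$ norms of their integrals against $b'_\tau$ and $b''_\tau$ are bounded by a nondecreasing function $\rho_n(\tau)$ that decays faster than every power. Choose weights $a_n>0$ with $a_n\rho_n\le2^{-n}\tau^n$, and set $\rho=e^{-1/\tau}+\sum_na_n\rho_n$.

(c) The quadratic part of (4) gives

$$Z^{(2)}=\int\Big(\tilde u^{(2)}+(\nabla\tilde u)z^{(1)}-\frac h2(\nabla F_{t+h})^{-1}\nabla^2F_{t+h}(\tilde u,\tilde u)\Big)dt.$$

Differentiating (8) in the direction $\tilde u$ shows that

$$(\nabla\tilde u)\tilde u+(\nabla F_{t+h})^{-1}\nabla^2F_{t+h}(\tilde u,\tilde u)=F_t^*D(u^{(1)},u^{(1)}).$$

Now substitute (9). The contributions of $\tilde u^{(2)}$ and $\int_0^t\tilde u$ are $O(\lambda^c)$. The remaining terms are

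$$P_0=-\frac h2\int F_t^*D(u^{(1)},u^{(1)})\,dt,\qquad P_l=\beta_lh^{2l}\int(\nabla\tilde u)\,\partial_t^{2l-1}\tilde u\,dt.$$

Freezing the slowly varying factors at $t_1$ produces an error smaller by a factor $\tau$. In $P_l$ this error also carries a factor $h$, because level zero of $\widetilde V_t$ and $\widetilde V'_t$ does not depend on $t$. Finally, integration by parts gives

$$\int b_\tau'b_\tau^{(2l)}=\int b_\tau''b_\tau^{(2l+1)}=0,\qquad \int b_\tau'b_\tau^{(2l+1)}=-\int b_\tau''b_\tau^{(2l)}=q_l.$$

This proves (6) and (7). □

## C PRESCRIBING THE QUADRATIC TERMS

We work at one time $t\in J$ and omit it from the notation. All constructions are smooth in $t$. For a constant skew matrix $B$, the field $W_B\psi=p^{-1}B\nabla\psi$ satisfies $\nabla\cdot(pW_B\psi)=0$.

### C.1 CROSS TERMS

**Lemma 7.** *Each of the following can be achieved by a finite list of pairs $U_\nu=W_{B_\nu}\psi_\nu$ and $U'_\nu=W_{B'_\nu}\psi'_\nu$:*

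*(i) $\sum_\nu[KU_\nu,KU'_\nu]=hE+O(h^2)$, for any $E$;*

*(ii) $\sum_\nu[KU_\nu,KU'_\nu]=h^2E+O(h^3)$, for any $E$;*

*(iii) $\sum_\nu\big(D(U_\nu,U'_\nu)+D(U'_\nu,U_\nu)\big)=hE+O(h^2)$, for any $E$;*

*(iv) $\sum_\nu\big(D(U_\nu,U'_\nu)+D(U'_\nu,U_\nu)\big)=E+O(h)$, for any $E$ with $\int pE=0$.*

*The $U_\nu$ do not depend on $E$, and $E=O(1)$ implies $U'_\nu=O(\lambda^c)$. For a fixed $E$, one can also achieve (iii) with all $\nabla\psi_\nu$ and $\nabla\psi'_\nu$ arbitrarily small in $C^0$.*

*Proof.* Let $\zeta\in\mathbb Z^d\setminus\{0\}$ and $e,e'\perp\zeta$. Choose skew matrices with $B\zeta=e$ and $B'\zeta=e'$. For $q\in\{2,3\}$, $\mu\in\mathbb N$ and a function $f$, expand

$$f(y)\sin^q\big(\mu\zeta\cdot(y-x)\big)=\sum_\nu\psi_\nu(x)\psi'_\nu(y).$$

Here each $\psi_\nu$ is trigonometric, and each $\psi'_\nu$ is $f$ times a trigonometric function. Differentiating once in each variable gives

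$$\sum_\nu W_B\psi_\nu(x)\otimes W_{B'}\psi'_\nu(y)=-\frac{q(q-1)\mu^qf(x)}{p(x)^2}\big(\zeta\cdot(y-x)\big)^{q-2}e\otimes e' \tag{10}$$

up to terms vanishing to order $q-1$ on the diagonal $y=x$. We take $\mu=1$ except in the last paragraph of the proof.

*Part (iv).* With $q=2$, combining finitely many such lists makes $R=\sum_\nu(U_\nu\otimes U'_\nu+U'_\nu\otimes U_\nu)$ any symmetric matrix field. Level zero of the sum in (iv) is $p^{-1}\nabla\cdot(pR)$. Solve $\Delta g=pE$ and take $pR=\nabla g+\nabla g^\top-(\nabla\cdot g)\mathrm{Id}$.

*Parts (i)–(iii).* Let $\mathcal T$ be the span of the tensors $e\otimes e'\otimes\zeta$ with $\zeta\in\mathbb R^d$ and $e,e'\perp\zeta$. By density of rational directions, finitely many such tensors with integer $\zeta$ span $\mathcal T$. Thus (10) with $q=3$ gives, for any $\mathcal T$-valued field $\Theta$, a list with

$$\sum_\nu U_\nu\otimes U'_\nu=0,\qquad \sum_\nu U_\nu^l\,\partial_jU_\nu'^{\,i}=-\sum_\nu(\partial_jU_\nu^l)\,U_\nu'^{\,i}=\Theta^{li}_j.$$

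For a matrix $M$, define $\Theta^\pm(M)$ linearly in $\Theta$ by

$$(e\otimes e'\otimes\zeta)^\pm(M)=(\zeta\cdot Me)\,e'\pm(\zeta\cdot Me')\,e.$$

The terms containing $\nabla K$ cancel because $\sum_\nu U_\nu\otimes U'_\nu=0$. Consequently,

$$\sum_\nu[KU_\nu,KU'_\nu]=K\Theta^+(K),\qquad \sum_\nu\big(D(U_\nu,U'_\nu)+D(U'_\nu,U_\nu)\big)=K\Theta^-(K).$$

Since $\Theta^\pm(\mathrm{Id})=0$, we have $\Theta^\pm(K)=-h\Theta^\pm(A)+h^2\Theta^\pm(A^2)+O(h^3)$. It therefore suffices to show that the maps

$$\Theta\mapsto\big(\Theta^+(A),\Theta^+(A^2)\big)\in\mathbb R^{2d},\qquad \Theta\mapsto\Theta^-(A)\in\mathbb R^d$$

are onto at every point. Their pseudoinverses are then smooth.

By (N1), the vectors $e,Ae,A^2e$ are independent for a dense set of $e$. For such an $e$, choose $\zeta_1$ and $\zeta_2$ whose inner products with these three vectors are $(0,1,0)$ and $(0,0,1)$. The first map sends $e\otimes e\otimes\zeta_1$ to $(2e,0)$ and $e\otimes e\otimes\zeta_2$ to $(0,2e)$. The second sends $Ae\otimes e\otimes\zeta_2$ to $e$. Both maps are thus onto.

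For the last assertion, fix $\Theta$ and let $\mu\to\infty$. The function $f$ in (10) is then $\mu^{-3}$ times a fixed function. Multiply $\psi_\nu$ by $\mu^{-3/2}$ and $\psi'_\nu$ by $\mu^{3/2}$. This preserves the sums and makes all gradients at most $C\mu^{-1/2}$. □

### C.2 CANCELLING THE DIAGONAL TERMS

At levels one and two, the term $D(U,U)$ in (7) dominates, and reversing $U$ does not change its sign. We cancel it using Nash's theorem: every smooth Riemannian metric on a closed manifold equals $\sum_i d\psi_i\otimes d\psi_i$ for finitely many smooth functions $\psi_i$ (Nash, 1956).

**Lemma 8.** *There is a finite family $\mathcal F$ of fields with $\nabla\cdot(pU)=0$ such that*

$$\sum_{U\in\mathcal F}D(U,U)=O(h^2).$$

*It contains, as separate members, nonzero constant multiples of all the fixed fields $U_\nu$ in Lemma 7(iii) and (iv).*

*Proof.* Let $(B_i)$ be an orthonormal basis of the skew matrices. Call $(W_{B_i}\psi)_i$ a *full set* for $\psi$. The sum of $D(U,U)$ over a full set does not depend on the basis.

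For a list of functions, put $g=\sum_\psi d\psi\otimes d\psi$. Then

$$\sum_\psi\partial_i\psi\,\partial_j\partial_l\psi=\tfrac12(\partial_jg_{il}+\partial_lg_{ij}-\partial_ig_{jl}).$$

Hence the sum of $D(U,U)$ over the full sets of the list depends only on $g$. Call it $\mathcal N(g)$.

Level zero of $\mathcal N(g)$ is $p^{-1}\nabla\cdot\big(p^{-1}\sum_iB_igB_i^\top\big)$, which vanishes for $g=p\,\mathrm{Id}$. Thus $\mathcal N(p\,\mathrm{Id})=hG+O(h^2)$ for some field $G$.

Apply Lemma 7(iii) to $-G$, with small gradients, and normalize the skew matrices to unit length. For each resulting pair, take full sets for $\psi_\nu$ and $\psi'_\nu$ that contain $W_{B_\nu}\psi_\nu$ and $W_{B'_\nu}\psi'_\nu$. Replace these two members by their sum. Together, the replacements add $-hG+O(h^2)$ to $\sum D(U,U)$.

Next add full sets containing small multiples of the fixed fields in the statement. The functions used so far have total metric $g_1<p\,\mathrm{Id}$. By Nash's theorem, there are further functions with total metric $p\,\mathrm{Id}-g_1$. After adding their full sets, the sum is

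$$\mathcal N(p\,\mathrm{Id})-hG+O(h^2)=O(h^2).$$

For smoothness in $t$, extend the metrics $p_t\mathrm{Id}-g_{1,t}$ from $J$ to a circle of metrics. Add $dt^2$, apply Nash's theorem on $\mathbb T^{d+1}$, and restrict to time slices. □

### C.3 THE MEAN AT LEVEL ONE

Define $\mathcal M_t(E)=\int p_t\,Y_{t*}E$. This is the average of $(\nabla Y_t)E$ over the torus.

**Lemma 9.** *For small $\sigma>0$ and $t,t+\sigma\in J$, every smooth $E$ can be written as $E'+E''$ with $\mathcal M_t(E')=\mathcal M_{t+\sigma}(E'')=0$ and $\|E'\|_n\le C_n\sigma^{-1}\|E\|_0$.*

*Proof.* The $2d$ rows of $\nabla Y_t$ and $\nabla\dot Y_t$ are linearly independent as functions. Indeed, a relation between them gives $\nabla(c'\cdot v_t)=-c$ for constant vectors $c,c'$. Periodicity forces $c=0$, and then (N2) forces $c'=0$.

For small $\sigma$, the rows of $\nabla Y_t$ and $(\nabla Y_{t+\sigma}-\nabla Y_t)/\sigma$ therefore have a uniformly invertible $L^2$ Gram matrix. Choose $E'$ in their span with $\mathcal M_t(E')=0$ and $\mathcal M_{t+\sigma}(E')=\mathcal M_{t+\sigma}(E)$. □

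## D A BLOCK OF PULSES FOR ONE LEVEL

**Lemma 10.** *Let $1\le j\le k$, $t\in J$ and $E=O(1)$. If $j=1$, assume $\mathcal M_t(E)=0$. Let $0<\eta\le1$ and let $\tau$ be small. Put $\varepsilon=\eta^{1/2}\tau^{\alpha_j/2}$, and assume $\varepsilon\lambda^c\le1$. There is a loop $\varphi$, supported in $(t,t+C\tau^{3/4})$, such that*

$$Z(\varphi)-\mathrm{id}-\eta h^jE=O\big(\lambda^c(\eta\tau^{1/8}+\eta^{3/2}\tau^{-1/4}+\rho(\tau))\big)\quad\text{at levels}\le j, \tag{11}$$

$$Z(\varphi)-\mathrm{id}=O\big(\lambda^c(\eta\tau^{-k}+\rho(\tau))\big)\quad\text{at levels}\le k, \tag{12}$$

$$\|\varphi-\mathrm{id}\|_{C^m}\le C_m\lambda^{c+m}\varepsilon\tau^{-m}\quad\text{for every }m. \tag{13}$$

*Here $\rho$ is nondecreasing and decays faster than every power of $\tau$.*

*Proof.* We will choose a list of pairs $(U,U')$ at time $t$, of fixed length. For each pair, use two pulses with $V=Y_t^*U$ and $V'=Y_t^*U'$, one of amplitude $\varepsilon$ and one of amplitude $-\varepsilon$. Place all the pulses consecutively after $t$. Then (13) follows by differentiating the flows, and (12) follows from Lemma 6(a,b).

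*Reduction to quadratic terms.* Consider levels at most $j$.

- All terms containing a factor $Z^{(1)}$ are $O(\lambda^c\rho(\tau))$, after enlarging $\rho$.
- The cubic terms of opposite pulses cancel up to $O(\lambda^c\varepsilon^3\tau^{3/4-j})$, by the bound on the $t_1$-derivative.
- The remainders and all other product terms are $O(\lambda^c\varepsilon^4\tau^{-j})$.

For every $j$, we have $\frac32\alpha_j+\frac34-j\ge-\frac14$ and $2\alpha_j-j\ge-\frac14$. These contributions therefore fit within (11). It remains to compute $\varepsilon^2\sum Z^{(2)}$.

*Levels $j=2l+1$ and $j=2l+2$, with $l\ge1$.* Here $\varepsilon^2=\eta\tau^{2l}$. Use Lemma 7(i) or (ii) to arrange

$$-2\beta_lq_l\sum_\nu[KU_\nu,KU'_\nu]=h^{j-2l}\,Y_{t*}E+O(h^{j-2l+1}).$$

Pullback preserves brackets, and all centers lie within $C\tau^{3/4}$ of $t$. By (6), through level $j$,

$$\varepsilon^2\sum P_l=\eta h^jE+O(\lambda^c\eta\tau^{3/4}).$$

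The terms $P_0,\ldots,P_{l-1}$ and the bounded part of $Z^{(2)}$ contribute $O(\lambda^c\eta\tau)$.

The only other term that reaches level $j$ is the lowest level of $P_{l+1}$, when $j=2l+2$. By (6), it is exactly a multiple of $[V,V']$, with the same factor for every pulse. Its sum vanishes, because $\sum_\nu[U_\nu,U'_\nu]=0$.

*Levels $j=1,2$.* Put $\theta=\tau^{1/8}$, so that $\varepsilon^2\theta/\tau=\eta$. Use Lemma 7(iv) or (iii) to arrange

$$-q_0\sum_\nu\big(D(U_\nu,U'_\nu)+D(U'_\nu,U_\nu)\big)=h^{j-1}Y_{t*}E+O(h^j).$$

In the family $\mathcal F$ of Lemma 8, replace each member $a_\nu U_\nu$ by $a_\nu U_\nu+\theta a_\nu^{-1}U'_\nu$. Use the pairs $(U,0)$, where $U$ ranges over the modified family.

Sum (7), freezing its coefficients at $t$.

- The part independent of $\theta$ vanishes through level two, by Lemma 8.
- The part linear in $\theta$ gives $\eta h^jE$.
- The part quadratic in $\theta$ is $O(\lambda^c\eta\theta)$.
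- The freezing error is $O(\lambda^c\eta\tau^{3/4}/\theta)$.

Since $V'=0$, the term $P_1$ starts at level three. The bounded part of $Z^{(2)}$ contributes $O(\lambda^c\eta\tau^{7/8})$. This proves (11). □

## E APPROXIMATE AND EXACT CONTROL

### E.1 LARGE ERRORS

*Proof of Proposition 4.* Take $k=j$, $\lambda=1$, $\eta=1/L$ and $\tau=L^{-3/2}$, where $L$ is a large integer.

For $j\ge2$, concatenate $L$ blocks from Lemma 10. Their total length is at most $CL^{-1/8}$, so they fit in $I'$. By (11), each has error $\mathrm{id}+L^{-1}h^jE+O(L^{-9/8})$. Product terms at levels at most $j$ involve only levels below $j$. The concatenation therefore has error $\mathrm{id}+h^jE+O(L^{-1/8})$.

For $j=1$, fix a small $\sigma$ and use $L$ pairs of blocks at times $t$ and $t+\sigma$, splitting $E$ by Lemma 9. Level one is additive, so the same estimate holds.

The supports are disjoint. Hence (13) gives $\|\varphi-\mathrm{id}\|_{C^m}\le C_m\tau^{\alpha_j/2-m}$, which tends to zero for $m<\alpha_j/2$. □

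### E.2 REDUCING A SMALL ERROR

**Lemma 11.** *There are an exponent $c_*$ and a function $\rho_*(\lambda)>0$, decaying faster than every power of $1/\lambda$, with the following property. Let $\lambda$ be large and $\rho_*(\lambda)\le\eta\le\lambda^{-c_*}$. If $R\in\mathcal G_k$ satisfies $R-\mathrm{id}=O(\eta)$, then every subinterval of $J$ of length $1/\lambda$ contains a loop with*

$$Z(\varphi)\circ R-\mathrm{id}=O(\eta/\lambda),\qquad Z(\varphi)-\mathrm{id}=O(\eta\lambda^{c_*}),$$

$$\|\varphi-\mathrm{id}\|_{C^m}\le C_m\eta^{1/2}\lambda^{c_*(m+1)}\quad\text{for every }m.$$

*Proof.* Fix the exponent $c$ of Lemma 10 and put $\rho_*(\lambda)=\lambda^{c+1}\rho(1/\lambda)$. Divide the interval into $k$ equal parts, and treat the levels $j=1,\ldots,k$ in order.

Suppose the current residual is $O(\eta/\lambda)$ below level $j$ and $O(\eta\lambda^{e_j})$ at all levels. Initially $e_1=0$. Apply Lemma 10 with $\eta_j=\eta\lambda^{e_j+1}$, taking $\eta_jE$ to be minus level $j$ of the residual. For $j=1$, use two blocks and Lemma 9 with $\sigma=1/(2k\lambda)$. Both parts of $E$ are then $O(1)$, because $E=O(1/\lambda)$.

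Take $\tau=\lambda^{-n_j}$ with $n_j=8(c+e_j+2)$. The blocks fit in their subinterval. The first and last terms of (11) are $O(\eta/\lambda)$. By (12), the blocks have error $\mathrm{id}+O(\eta\lambda^{e_{j+1}})$, where $e_{j+1}=e_j+1+c+kn_j$.

The middle term of (11) and the product terms are $O(\eta^{3/2}\lambda^{C})$. Here $C$ depends only on $k$ and the exponents already chosen. Taking $c_*$ large at the end makes these terms $O(\eta/\lambda)$ and ensures the smallness hypotheses of Lemma 10. This completes the induction. The bound on the loop follows from (13). □

### E.3 REMOVING A SMALL ERROR

*Proof of Proposition 5.* Let $S_\lambda$ be a smooth Fourier cutoff at frequency $\lambda$. It satisfies

$$|S_\lambda r|_n\le C_n\|r\|_0,\qquad \|S_\lambda r\|_n\le C_n\|r\|_n,\qquad \|r-S_\lambda r\|_0\le C_n\lambda^{-n}\|r\|_n.$$

Set $\lambda_i=\lambda_02^{i^2}$. For large $\lambda_0$, consecutive intervals of lengths $1/\lambda_i$ fit in a compact subset of $I'$.

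*The iteration.* Given a target $G\in\mathcal G_k$, start from $R_0=G^{-1}$. Write $R_i=\mathrm{id}+r_i$, and put

$$r_i'=S_{\lambda_i}r_i,\qquad \eta_i=\|r_i\|_0+\rho_*(\lambda_i).$$

As long as $\eta_i\le\lambda_i^{-c_*-k}$, apply Lemma 11 to $\mathrm{id}+r_i'$ in the $i$th interval. Call the resulting loop $\varphi^i$ and its error $Z_i$. Set $R_{i+1}=Z_i\circ R_i$. By the first smoothing bound, the constants in Lemma 11 are independent of $i$, $\lambda_0$ and $G$.

Taylor expansion gives

$$r_{i+1}=\big(Z_i\circ(\mathrm{id}+r'_i)-\mathrm{id}\big)+(r_i-r_i')+\sum_{q=1}^k\frac1{q!}\nabla^q(Z_i-\mathrm{id})\big(r_i^{\otimes q}-r_i'^{\otimes q}\big).$$

The first term is $O(\eta_i/\lambda_i)$, and each $\nabla^q(Z_i-\mathrm{id})$ is $O(1)$. No derivative falls on $r_i$.

Fix $n$ and put $y_i=\|r_i\|_n+\lambda_i^{n-1}\eta_i$. The smoothing bounds and the product estimate $\|fg\|_n\le C_n(\|f\|_n\|g\|_0+\|f\|_0\|g\|_n)$ give

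$$\|r_{i+1}\|_0\le C_n\lambda_i^{-n}y_i,\qquad \|r_{i+1}\|_n\le C_ny_i.$$

Both $\lambda_{i+1}^{n-1}/\lambda_i^n$ and $\lambda_{i+1}^{n-1}\rho_*(\lambda_{i+1})$ are bounded in terms of $n$. Hence $y_{i+1}\le C_n(1+y_i)$. After enlarging $C_n$, we obtain

$$\eta_i\le C_n^{\,i+1}(1+y_0)\,\lambda_i^{1-n}. \tag{14}$$

*Smallness.* First choose $n$ with $n-2\ge c_*+k$ and $n-2>2c_*(m+1)$. Then choose $\lambda_0$ large. Finally, choose $\mathcal U$ so that $y_0\le1$ for all $G\in\mathcal U$.

By (14), $\eta_i\le\lambda_i^{2-n}$ for every $i$, so the iteration never stops. Lemma 11 also gives $\sum_i\|\varphi^i-\mathrm{id}\|_{C^m}<\delta'$ when $\lambda_0$ is large.

*Smoothness.* Once $\lambda_0$ and $G$ are fixed, (14) holds for every $n$. Thus $\eta_i$ decays faster than every power of $1/\lambda_i$. By Lemma 11, the concatenation of the $\varphi^i$ converges in $C^\infty$ to a loop $\varphi$.

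By (5) and continuity, $Z(\varphi)\circ G^{-1}=\lim_iR_i=\mathrm{id}$. □

## F EUCLIDEAN SPACE

*Proof of Corollary 2.* Choose open balls $K_0\subset B'\Subset B$, and a cube whose interior contains all trajectories starting in $\overline B$. Regard the cube as a torus. Choose a smooth periodic field $v'$ equal to $v$ near these trajectories, and a smooth positive periodic probability density $p_0'$ equal to $p_0$ on $B$. Transport $p'_0$ by the flow $\Phi'_t$ of $v'$.

Apply Theorem 1, rescaled to this torus, with all $E_j=0$. Let $w'$ be the resulting field and $X'_t$ its flow. The maps $\psi_t=(\Phi'_t)^{-1}\circ X'_t$ preserve $p'_0$. For small $\delta$, they keep $K_0$ inside $B'$.

Their velocity $\xi_t$ satisfies $\nabla\cdot(p_0\xi_t)=0$ on $B$. The Poincaré lemma gives a smooth skew matrix field $\Omega_t$ with $p_0\xi_t=\nabla\cdot\Omega_t$ on $B$, vanishing whenever $\xi_t\equiv0$. Take $\chi\in C_c^\infty(B)$ equal to one on $B'$, and set

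$$w_t=v_t+\Phi_{t*}\big(p_0^{-1}\nabla\cdot(\chi\Omega_t)\big).$$

Then $w-v$ is a compactly supported gauge, and $w=w'$ in a neighborhood of the trajectories $X'_t(K_0)$. The exact flows of $w$ and $w'$ therefore agree on $K_0$. For large $N$, their Euler iterates from $K_0$ stay in that neighborhood and agree as well. □
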